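# Which Utility Tariffs Allow Socially Optimal Energy Communities? A Converse to Dynamic NEM and Nearly Tight Welfare Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under net energy metering (NEM), the Dynamic NEM mechanism of Alahmed and Tong maximizes community welfare with a payment rule that is common to all members, individually rational and profit-neutral. We determine how much of this guarantee survives under other utility tariffs. The community has $H\ge2$ members with known concave utilities, a bill covers $T$ intervals, and the utility applies the same tariff to the community and to standalone customers. We show that the guarantee holds for all communities if and only if the tariff is sublinear, which for $T=1$ means exactly NEM. For every subadditive tariff that exceeds a sublinear one by between $0$ and $F$, we construct a common payment rule, with an equal dividend, that loses $O(F\min\{H,\ T+\log(2T)\log H\})$ in welfare. For NEM with an import–export spread and a connection fee $F$, we show that a loss of $\Omega(F(\min\{H,T\}+\log H))$ is unavoidable in the worst case. These bounds agree up to a constant when $T$ is bounded or $T\ge\log H\log\log H$, and up to $O(\log\log H)$ otherwise.

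## I. Introduction

An energy community receives one bill from the utility and must divide it among members who are free to leave. The division also determines how they consume. Alahmed and Tong [1] showed that, under NEM, fairness costs nothing: one posted price induces the social optimum, recovers the bill exactly, and leaves every member at least as well off as alone.

Their argument uses the fact that a NEM bill scales in proportion to net consumption. Connection fees and declining-block rates break this property. Marginal prices then leave part of the bill unpaid, and an equal levy can drive out the members who gain least. In [1], this difficulty does not arise, because a standalone customer is assumed to owe the same share of the fixed charge as a member.

This paper asks which tariffs allow social optimality under the cost-causation principle, and how much welfare must be lost under the others.

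### A. Related Work

Cost-causation billing for solar aggregations was developed by Chakraborty et al. [2], and [1] added welfare optimality. Later work treats storage and group rationality [3], operating envelopes [4], flexible demands [5] and automated market making [6]. These papers keep a two-rate utility tariff.

Increasing returns are a classical obstacle to fair and efficient allocation. Scarf [7] showed that superadditive technologies other than convex cones admit economies with empty cores. Vohra [8] showed that envy-freeness and efficiency can conflict under nonconvex production. Our converse is in this tradition. It applies to every non-sublinear tariff at every fixed $H\ge2$, and it uses no coalitional constraint.

The closest quantitative results concern one-sided markets. Sharing a fixed cost equally among willing users loses a harmonic multiple of that cost [9]. Envy-free pricing of items [10] or bundles [11] can collect a logarithmic fraction of welfare. These arguments exclude customers who will not pay a reserve price. In an energy community, excluding a member creates an imbalance whose cost can be arbitrarily large relative to the fee. We are not aware of an earlier bound for this two-sided problem that is independent of members' sizes and preferences.

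### B. Summary of Results

We propose *Contract NEM*, under which a member may buy one energy contract from a common menu and settles the remainder at NEM rates. In the model of Section II, we establish the following:

- Social optimality under cost causation is always attainable exactly when the tariff is sublinear (Theorem 1).
- Under a subadditive tariff, the loss is at most the tariff's distance from sublinearity times $O(\min\{H,\ T+\log(2T)\log H\})$ (Theorems 2 and 3).
- A factor of order $\log H$ is necessary for each subadditive tariff that is concave along rays. A factor of order $\min\{H,T\}$ is necessary for NEM with a spread and a connection fee (Theorem 4).

The logarithmic bounds of one-sided markets thus extend to communities billed over a bounded number of intervals. They fail over many intervals, where the worst-case loss from a single fee is linear in $H$.

## II. Problem Formulation

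Members are indexed by $i\in\mathcal H=\{1,\dots,H\}$, with $H\ge2$. A bill covers $T\ge1$ intervals. We write $h_n=\sum_{k=1}^n1/k$.

### A. Community Resources

Member $i$ chooses a net consumption profile $z_i$ from a nonempty compact convex set $\mathcal Z_i\subset\mathbb R^T$. Its utility $v_i:\mathcal Z_i\to\mathbb R$ is concave and upper semicontinuous. A *community* is any list of $H$ such members. Its aggregate net consumption is $z_{\mathcal H}=\sum_i z_i$.

The model of [1] is the case $T=1$, with $v_i(z)$ the largest device utility attainable at net consumption $z$. Larger $T$ accommodates deferrable loads and convex storage models. As in [1], the operator knows the members' utilities and generation.

### B. Community Payments

A *utility tariff* is a nondecreasing, lower semicontinuous function $C:\mathbb R^T\to\mathbb R$ with $C(0)=0$. The community pays $C(z_{\mathcal H})$, and a standalone customer pays $C(z_i)$. A charge that a member owes whether or not it joins cancels from every comparison and is omitted.

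A tariff is *subadditive* if $C(z+z')\le C(z)+C(z')$. It is *sublinear* if, in addition, $C(tz)=tC(z)$ for all $t\ge0$. The NEM tariff

$$N(z)=\sum_{t}\big(\pi_t^+\max\{z_t,0\}+\pi_t^-\min\{z_t,0\}\big),\qquad 0\le\pi_t^-\le\pi_t^+, \tag{1}$$

is sublinear. For $T=1$ there are no other sublinear tariffs. For $T>1$ the class also includes peak-demand charges.

The *distance from sublinearity* $F(C)$ is the least $F$ such that

$$N\le C\le N+F \tag{2}$$

for some sublinear tariff $N$, and is infinite if there is none. Such an $N$ is unique, because (2) forces $N(z)=\lim_{t\to\infty}C(tz)/t$.

Our main example is *NEM with a connection fee*, which adds $F$ to (1) whenever the customer imports in some interval. It is subadditive and has distance $F$.

### C. Community Pricing Mechanism

The operator posts one nondecreasing payment rule $P:\mathbb R^T\to\mathbb R$. Each member chooses a maximizer $z_i$ of $v_i-P$, following the operator's recommendation in case of a tie. The fixed part $P(0)$ may be negative, in which case it is an equal dividend.

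**Definition 1 (Admissibility).** The resulting outcome is *admissible* if it is profit-neutral and individually rational:

$$\sum_iP(z_i)=C(z_{\mathcal H}),\qquad v_i(z_i)-P(z_i)\ge S_i^C:=\max_{z\in\mathcal Z_i}\,[v_i(z)-C(z)]\quad\text{for all }i.$$

Appendix A relates this definition to the cost-causation axioms of [1].

### D. Community Surplus and Welfare Optimization

The welfare of an outcome is $\sum_iv_i(z_i)-C(z_{\mathcal H})$. Let $W^C$ be its maximum over all profiles. The *loss* of a community is $W^C$ minus the supremum of welfare over admissible outcomes, and is infinite if no outcome is admissible. Let $\Lambda_H(C)$ be the supremum of the loss over all $H$-member communities.

## III. Contract NEM for Decentralized Welfare Optimization

### A. When Optimal Community Pricing Exists

**Theorem 1 (Converse to Dynamic NEM).** *Fix $H\ge2$, $T\ge1$ and a utility tariff $C$. Every community has an admissible outcome with welfare $W^C$ if and only if $C$ is sublinear.*

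Sufficiency is the Dynamic NEM argument of [1]. The proof of necessity uses only individual rationality, profit-neutrality and equal bills for equal net consumption. It therefore also applies to centrally scheduled communities.

### B. Community Pricing Under Other Tariffs

By (2), the operator can pay the bill by settling energy under $N$ and collecting a further $F$.

**Contract NEM.** *The operator posts profiles $x_1,\dots,x_H\in\mathbb R^T$ that sum to zero, prices $e_1,\dots,e_H\in\mathbb R$, and a dividend $\delta\ge0$. The payment rule is*

$$P(z)=\min\Big\{N(z),\ \min_j\,[\,e_j+N(z-x_j)\,]\Big\}-\delta. \tag{3}$$

*1) Structural properties.* Every contract is available to every member. The rule is continuous and nondecreasing, and it never exceeds $N$. Individual rationality is therefore automatic.

*2) Intuition.* Start from the efficient trade and charge the highest prices at which each member accepts its own contract. Every member is then indifferent to another contract or to having none. These indifferences form a forest. If revenue is below $F$, contracts can be shifted along the forest so that a root leaves the trade, energy stays balanced, and little welfare is lost. Repeating this either raises $F$ or exhausts the gains from trade. The main step of the proof removes the roots of many trees of different sizes at once.

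### C. Welfare Guarantees

Define

$$K=\min\{H,\ 8(T+1)+8\,h_{4T+4}\,h_H\}.$$

**Theorem 2 (Cost recovery).** *Let $N$ be a sublinear tariff and let $F>0$. Suppose that the gain from cooperation $\Gamma=W^N-\sum_iS_i^N$ exceeds $KF$. Then there are a rule (3) with $\delta=0$ and best responses $z_i$ such that*

$$\sum_iP(z_i)\ge N(z_{\mathcal H})+F,\qquad \sum_iv_i(z_i)-N(z_{\mathcal H})\ge W^N-KF.$$

Theorem 2 also applies to an operator that faces ordinary NEM and must recover its own operating cost.

**Theorem 3 (Subadditive tariffs).** *Every subadditive utility tariff satisfies*

$$\Lambda_H(C)\le(K+h_H)\,F(C).$$

The bound does not depend on members' sizes, their elasticities or the import–export spread. Subadditivity cannot be dropped: without it, some community has no admissible outcome, as the proof of Theorem 1 shows.

## IV. Worst-Case Communities

### A. A Two-Household Example

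Suppose the utility charges 20 cents per kWh and a connection fee of 10 dollars. Two households can each use up to 100 kWh, which they value at 29 and 24 cents per kWh. Serving both yields a welfare of 3 dollars.

Let them use fractions $t_1$ and $t_2$ of their limits. Beyond the energy charge, the second household pays at most $4t_2$ dollars. The first can imitate it, and so pays at most $9t_1-5t_2$. The total is below the fee, so no admissible outcome serves either household.

### B. Lower Bounds

A tariff is *ray-concave* if $t\mapsto C(tz)$ is concave on $[0,\infty)$ for every $z$. Connection fees and declining-block import rates have this property.

**Theorem 4 (Unavoidable loss).**

*(a) Every subadditive, ray-concave utility tariff satisfies $\Lambda_H(C)\ge(h_H-1)F(C)$, including when $F(C)=\infty$.*

*(b) If $C$ is NEM with a connection fee $F>0$ and $\pi_t^+>\pi_t^-$ for all $t$, then*

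$$\Lambda_H(C)\ge\Big(\frac{\min\{H,T\}}{44}-2\Big)F.$$

**Corollary 1.** *For fixed $T$, every tariff in (a) with $F(C)<\infty$ has $\Lambda_H(C)=\Theta(F(C)\log H)$. Every tariff in (b) has $\Lambda_H(C)=\Theta(F\min\{H,T\})$ when $T\ge\log H\log\log H$. For the tariffs in (b) and any $T$, the upper and lower bounds differ by a factor $O(\log\log H)$ as $H\to\infty$.*

For 24 households and a 10-dollar fee, Theorems 3 and 4 place the worst-case loss between 27 and 278 dollars for every $T$. The communities in (b) have load limits that vary exponentially across intervals, and we do not suggest that they are typical.

## V. Conclusion

When a community and its standalone members face the same tariff, sublinearity is exactly what makes social optimality compatible with cost causation for all communities. Under other subadditive tariffs, the loss can be kept proportional to the distance from sublinearity. The worst-case factor is logarithmic in $H$ for a bounded number of intervals and linear in $H$ when $T\ge H$. It remains open whether the factor $\log(2T)$ can be removed, and whether the upper bound holds without dividends.

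## Appendix A: Cost-Causation Axioms

The six axioms of [1] correspond to admissibility as follows.

- *Individual rationality* and *profit-neutrality* are the two conditions of Definition 1.
- *Equity* holds because all members face the same rule.
- *Monotonicity*, the *cost-causation penalty* and the *cost-mitigation reward* are imposed on the volumetric part $P-P(0)$. This part is nondecreasing, nonnegative for $z\ge0$ and nonpositive for $z\le0$.

We use weak inequalities, as in [3]. Unlike [1] and [3], we let the operator choose the fixed part $P(0)$. Theorem 3 uses this freedom to return excess revenue equally. Theorems 1 and 4 remain true if $P(0)=0$ is required.

## Appendix B: Proofs

### A. Proof of Theorem 1

*Sufficiency.* A sublinear tariff has the form $C(z)=\max_{p\in\Pi}p\cdot z$ for a compact convex set $\Pi\subset\mathbb R_+^T$. By the minimax theorem, $\sum_iv_i(z_i)-p\cdot z_{\mathcal H}$ has a saddle point $(z^*,p^*)$ on $\prod_i\mathcal Z_i\times\Pi$.

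Post $P(z)=p^*\cdot z$. This rule is nondecreasing and at most $C$. Each $z_i^*$ is a best response, and $p^*\cdot z^*_{\mathcal H}=C(z^*_{\mathcal H})$. The outcome is admissible and has welfare $W^C$.

*Necessity of subadditivity.* Fix two members at profiles $z$ and $z'$, and fix the rest at $0$. By individual rationality they pay at most $C(z)+C(z')$ in total. By profit-neutrality they pay $C(z+z')$.

*Necessity of homogeneity.* Fix $z\ne0$ and $\eta>0$. For $t>0$, put

$$c(t)=C(tz),\qquad a(t)=c(t)/t,\qquad g(t)=a(t)+\eta t.$$

Given $\tau>0$, let $b=a(\tau)-\eta\tau/3$. We claim that some $\tau'\in[\tau-\tau/H,\tau)$ satisfies

$$c(\tau')\le c(\tau)-b(\tau-\tau'). \tag{4}$$

Suppose not. Fix $H-1$ members at $(\tau/H)z$. Let the last member choose $tz$, for $0\le t\le\tau/H$, with utility $bt$. The unique social optimum then has $t=\tau/H$. All members have the same profile, so each pays $c(\tau)/H$. The last member's surplus is $(b-a(\tau))\tau/H<0$, although it can secure $0$ alone. This proves the claim.

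Since $\tau'\ge\tau/2$, inequality (4) gives

$$a(\tau')\le a(\tau)+\frac{\eta\tau}{3\tau'}(\tau-\tau')<a(\tau)+\eta(\tau-\tau').$$

Thus $g(\tau')<g(\tau)$. For any $\tau_0>0$, the lower semicontinuous function $g$ therefore has no minimizer on $(0,\tau_0]$. A minimizing sequence $t_n$ must tend to $0$, and eventually $a(t_n)\le g(\tau_0)$.

For $s>0$, let $s_n=\lfloor s/t_n\rfloor t_n$, which tends to $s$. Subadditivity gives $c(s_n)\le s_na(t_n)$. Lower semicontinuity then gives $a(s)\le a(\tau_0)+\eta\tau_0$. Since $\eta$, $s$ and $\tau_0$ are arbitrary, $a$ is constant. ∎

### B. Proof of Theorem 2

The value to member $i$ of a contract $x\in\mathbb R^T$ is

$$w_i(x)=\max_{z\in\mathcal Z_i}\,[v_i(z)-N(z-x)]-S_i^N.$$

This function is finite and concave, and $w_i(0)=0$.

For $\mathcal A\subseteq\mathcal H$, an *$\mathcal A$-trade* is a family $(x_i)_{i\in\mathcal A}$ that sums to zero. Its *gain* is $\sum_{i\in\mathcal A}w_i(x_i)$. The largest gain is

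$$\Gamma(\mathcal A)=\max_{(z_i)}\Big[\sum_{i\in\mathcal A}v_i(z_i)-N\Big(\sum_{i\in\mathcal A}z_i\Big)\Big]-\sum_{i\in\mathcal A}S_i^N.$$

Indeed, subadditivity of $N$ shows that no trade gains more, and $x_i=z_i-|\mathcal A|^{-1}\sum_jz_j$ attains this value for a maximizing $(z_i)$. In particular, $\Gamma(\mathcal H)=\Gamma$ and $\Gamma(\emptyset)=0$. Members with zero contracts can be deleted from a trade without changing its gain.

Represent the choice of no contract by $x_0=0$ and $e_0=0$. Prices $(e_i)_{i\in\mathcal A}$ *support* an $\mathcal A$-trade if

$$w_i(x_i)-e_i\ge w_i(x_j)-e_j\qquad\text{for all } i\in\mathcal A,\ j\in\mathcal A\cup\{0\}. \tag{5}$$

Their *revenue* is $\sum_ie_i$. A trade is *sorted* if no permutation of its contracts within $\mathcal A$ increases its gain. Optimal trades are sorted.

The first two lemmas are versions of standard facts about assignment markets [12], [13].

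**Lemma 1 (Forest prices).** *A sorted trade has supporting prices and a map $\rho:\mathcal A\to\mathcal A\cup\{0\}$ without cycles such that (5) is an equality for $j=\rho(i)$.*

*Proof.* Give the arc $i\to j$ the length $w_i(x_i)-w_i(x_j)$. Since the trade is sorted, there is no negative cycle. Let $e_i$ be the distance from $i$ to $0$, and let $\rho$ describe a shortest-path tree directed toward $0$. ∎

Deleting node $0$ leaves a forest on $\mathcal A$ with parent map $\rho$. Its *roots* are the members with $\rho(i)=0$.

**Lemma 2 (Adding members).** *For every supported $\mathcal A$-trade, there is a supported $\mathcal H$-trade with at least the same gain and revenue.*

*Proof.* Let $(x,e)$ be the given trade and prices. Put $x_j=0$ for $j\notin\mathcal A$, and permute the $H$ contracts to maximize the gain. Lemma 1 assigns a price $e'_j$ to contract $x_j$.

A zero contract has price $0$. The arc from its holder to node $0$ has length $0$. Any other path to node $0$ has the same length as the cycle that returns to the holder instead, and this length is nonnegative.

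Let $J=\{j\in\mathcal A:e'_j<e_j\}$. For $i\in J$, put $u_i=w_i(x_i)-e_i\ge0$. At the new prices, contract $x_i$ gives member $i$ more than $u_i$. By (5), contracts indexed by $\mathcal A\setminus J$ give it at most $u_i$. The added zero contracts and the null option give it $0$.

Hence both the contract that $i$ now holds and the contract of its parent are indexed by $J$. The members of $J$ therefore hold exactly the contracts indexed by $J$, and each has its parent in $J$. As $\rho$ has no cycles, $J$ is empty. Revenue has therefore not decreased. ∎

*Reduction.* It suffices to find a supported trade with gain at least $\Gamma-KF$ and revenue at least $F$. By Lemma 2 we may take it to be an $\mathcal H$-trade. Post its contracts in (3) with $\delta=0$.

By (5), the largest surplus available to member $i$ is $S_i^N+w_i(x_i)-e_i$. It is attained at a maximizer $z_i$ in the definition of $w_i(x_i)$, where the member pays exactly $e_i+N(z_i-x_i)$. Both conclusions of the theorem now follow from $\sum_iN(z_i-x_i)\ge N(z_{\mathcal H})$.

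We therefore assume the following and derive a contradiction:

> (†) For every $\mathcal A$, every supported $\mathcal A$-trade with gain at least $\Gamma-KF$ has revenue less than $F$.

*Shifting along the forest.* Take a sorted trade with the prices and forest of Lemma 1. Choose weights $c_j\ge0$ whose sum over each tree is at most $1$. Let $m_i$ be the total weight of $i$ and its descendants. For any scalars or vectors $y_j$ with $y_0=0$, telescoping along paths gives

$$\sum_im_i(y_i-y_{\rho(i)})=\sum_jc_jy_j. \tag{6}$$

The *shift* replaces $x_i$ by $(1-m_i)x_i+m_ix_{\rho(i)}$. It has three properties.

1. It applies to $(x_j)_{j\in\mathcal A}$ a nonnegative matrix whose $j$th column sums to $1-c_j$. Equal weights therefore produce another trade.
2. It lowers $\sum_iw_i(x_i)$ by at most $\sum_jc_je_j$. This follows from concavity, the equality $w_i(x_i)-w_i(x_{\rho(i)})=e_i-e_{\rho(i)}$, and (6).
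3. The root of each tree of total weight $1$ receives the zero contract.

**Lemma 3 (Removing one member).** *Assume (†). If $\mathcal A\neq\emptyset$ and $\Gamma(\mathcal A)\ge\Gamma-KF$, one member can be deleted while lowering $\Gamma(\mathcal A)$ by at most $F$.*

*Proof.* Shift an optimal trade with all weights equal to the reciprocal of the largest tree size. ∎

**Lemma 4 (Removing many members).** *Assume (†), and let $\mathcal A\neq\emptyset$ satisfy $\Gamma(\mathcal A)\ge\Gamma-(K-1)F$. Let $n_1,n_2,\dots$ be the tree sizes in the forest of an optimal $\mathcal A$-trade. For every real $n\ge2$, at least*

$$\max\Big\{\#\{r:n_r\ge n\},\ \sum_r\min\{1,n_r/n\}-(T+1)\Big\}$$

*members can be deleted while lowering $\Gamma(\mathcal A)$ by at most $4F/n$.*

*Proof.* Let $x$ be the optimal trade, with prices $e$ and forest $\rho$. Put $k=|\mathcal A|$ and $\varepsilon=1/n$.

*Step 1: an auxiliary trade.* Starting from $x$, repeat the following $k$ times: sort the current trade, then shift it along its own forest with all weights $1/k$. By induction the gain stays at least $\Gamma(\mathcal A)-F$, so (†) applies and each round loses at most $F/k$.

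We obtain a trade $x'$ with gain at least $\Gamma(\mathcal A)-F$. It has the form $x'_i=\sum_jA_{ij}x_j$, where $A$ is nonnegative and each of its columns sums to $(1-1/k)^k\le1/2$.

*Step 2: normalization.* The $w_i$ are finite and concave, so the constraint $\sum_ix_i=0$ has a Lagrange multiplier $p$. Each $x_i$ maximizes $w_i(y)-p\cdot y$.

Subtract $p\cdot y$ from $w_i(y)$ and $p\cdot x_i$ from $e_i$. This preserves the gains of trades, the revenue and the forest. All arc lengths for $x$ are now nonnegative. With $b_i=w_i(x_i)-w_i(x_i')$, we have

$$e_i\ge0,\qquad b_i\ge0,\qquad\sum_ie_i<F,\qquad\sum_ib_i\le F. \tag{7}$$

*Step 3: combining the two trades.* Order each tree of $x$ so that parents precede their children. For $t\in[\varepsilon,2\varepsilon]^{\mathcal A}$, let $t_{<j}$ be the sum of the entries that precede $j$ in its tree. Define

$$c_j=\min\{t_j,\ \max\{0,1-t_{<j}\}\},\qquad\theta_j=t_j-c_j.$$

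The map $t\mapsto(\varepsilon+\sum_i\theta_iA_{ij})_j$ is continuous. It sends the cube $[\varepsilon,2\varepsilon]^{\mathcal A}$ into itself, since $0\le\theta_i\le2\varepsilon$ and the column sums of $A$ are at most $1/2$. Take a fixed point $t$, which exists by Brouwer's theorem. Define $m_i$ from the weights $c$ as before, and set

$$\tilde x_i=(1-m_i-\theta_i)x_i+m_ix_{\rho(i)}+\theta_ix_i'. \tag{8}$$

This is a convex combination. If $\theta_i=0$, then $m_i\le1$ suffices. If $\theta_i>0$, all later members of the tree have weight zero, so $m_i+\theta_i=t_i\le2\varepsilon\le1$.

By (6) and the fixed-point equation,

$$\sum_i\tilde x_i=\sum_j\Big(1-t_j+\sum_i\theta_iA_{ij}\Big)x_j=(1-\varepsilon)\sum_jx_j=0.$$

Thus $\tilde x$ is a trade. By concavity, (6) and (7), its gain falls short of $\Gamma(\mathcal A)$ by at most

$$\sum_jc_je_j+\sum_i\theta_ib_i\le4\varepsilon F. \tag{9}$$

The total weight $\mu_r$ of tree $r$ is the smaller of $1$ and the sum of $t$ over that tree. Hence $\mu_r\ge\min\{1,n_r/n\}$. Every root has $\theta_i=0$, so it receives the zero contract whenever $\mu_r=1$. This proves the first count.

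*Step 4: rounding.* On a tree with $\mu_r<1$, every $\theta_i$ is zero. Multiply the weights $c_j$ of each such tree by $\phi_r/\mu_r$, where $\phi_r\in[0,1]$, and leave $\theta$ unchanged. Then (8) remains a convex combination.

Require that $\sum_jc_jx_j$ and $\sum_jc_je_j$ keep their values. These $T+1$ linear equations in $\phi$ preserve balance and (9), and $\phi=\mu$ satisfies them. Maximize $\sum_r\phi_r$ at a vertex of the resulting polytope. As in the Shapley–Folkman argument [14], at most $T+1$ coordinates of a vertex lie strictly between $0$ and $1$.

Together with the trees that already had weight $1$, at least $\sum_r\mu_r-(T+1)$ trees now have weight $1$. Their roots can be deleted, which proves the second count. ∎

*Completion of the proof.* If $K=H$, apply Lemma 3 repeatedly, starting from $\mathcal H$ and ending at the empty set. This gives $\Gamma\le KF$, a contradiction.

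Otherwise, put $M=4T+4$. Suppose the current set has $k>8(T+1)$ members, so that $k/M>2$. There are two cases.

- *Trees with fewer than $k/M$ members contain at least half of the members.* Lemma 4 with $n=k/M$ deletes $q\ge T+1$ members. The cost is at most $4MF/k\le16qF/k$.
- *The other trees contain more than half of the members.* There are at most $M$ of them. List their sizes as $n_1\ge n_2\ge\cdots$. Some $r$ satisfies $rn_r\ge k/(2h_M)$, since otherwise the sizes would sum to less than $k/2$. Lemma 4 with $n=n_r$ deletes $q\ge r$ members at a cost of at most $8h_MqF/k$.

Since $h_M>2$ and $q/k\le h_k-h_{k-q}$, all these steps together cost at most $8h_Mh_HF$. This is at most $(K-1)F$, so Lemma 4 applies throughout.

Once at most $8(T+1)$ members remain, Lemma 3 deletes them at a cost of at most $F$ each. Again $\Gamma\le KF$, a contradiction. ∎

### C. Proof of Theorem 3

By Theorem 1, we may assume $0<F=F(C)<\infty$. Take $N$ from (2). Then $W^C\le W^N$ and $S_i^C\le S_i^N$. If an individually rational rule collects at least $C(z_{\mathcal H})$, returning the excess equally makes its outcome admissible and changes no decision.

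If $\Gamma>KF$, use Theorem 2. The rule is at most $C$ and collects at least $N(z_{\mathcal H})+F\ge C(z_{\mathcal H})$. Its welfare is at least $W^N-(K+1)F$.

If $\Gamma\le KF$, use equal cost sharing as in [9]. Order the members so that $a_i=S_i^N-S_i^C$ is nonincreasing. Let $k$ be the largest index with $a_k\ge F/k$, or let $k=0$ if there is none. Then $a_j<F/j$ for all $j>k$.

- If $k\ge1$, post $\min\{C,\ N+F/k\}$. The first $k$ members take the second option, and the rest take the first. Payments total at least $\sum_iN(z_i)+F\ge C(z_{\mathcal H})$.
- If $k=0$, post $C$. Payments cover the bill by subadditivity.

In either case, members' surpluses total at least

$$\sum_iS_i^N-h_HF=W^N-\Gamma-h_HF\ge W^C-(K+h_H)F.\qquad∎$$

### D. Proof of Theorem 4

*Part (a).* We use the familiar harmonic construction [9], [10] and the revenue summation of [15].

By ray-concavity, $C(tz)/t$ decreases to a limit $N(z)$. The limit is finite because $C(tz)+C(-tz)\ge0$. Thus $N$ is a sublinear tariff, $D=C-N$ is nonnegative, and $F(C)=\sup D$. Along each ray, $D$ is concave and nonnegative, hence nondecreasing. Also, $D(tz)/t$ decreases to $0$.

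Fix $z\ne0$ and $\eta>0$, and put $c(t)=C(tz)$. Member $k$ chooses $tz$, for $0\le t\le1$, with utility $a_kt$, where $a_k=c(k)/k-\eta$.

Consider an admissible outcome with choices $t_k$ and surpluses $s_k\ge0$. Member $k$ can imitate member $k+1$, so

$$s_k\ge s_{k+1}+(a_k-a_{k+1})t_{k+1}.$$

Summing these inequalities, and writing $\tau=\sum_kt_k$, we find that total payments satisfy

$$\sum_k(a_kt_k-s_k)\le\sum_kt_k\,[c(k)-c(k-1)-\eta]\le c(\tau)-\eta\tau.$$

The last step uses concavity: the increments of $c$ are nonincreasing, and its linear interpolation between integers lies below $c$.

Profit-neutrality forces $\tau=0$, so welfare is zero. Comparing with $t_k=1$ for all $k$ and letting $\eta\to0$ gives

$$\Lambda_H(C)\ge\sum_{k=1}^H\Big[\frac{D(kz)}k-\frac{D(Hz)}H\Big]. \tag{10}$$

Suppose $\Lambda_H(C)$ is finite. Every bracket in (10) is nonnegative, so $D(z)\le\Lambda_H(C)+D(Hz)/H$. Iteration gives $D\le2\Lambda_H(C)$. Now replace $z$ by $tz$ in (10) and let $t\to\infty$:

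$$\Lambda_H(C)\ge(h_H-1)\lim_{t\to\infty}D(tz)\ge(h_H-1)D(z).$$

Taking the supremum over $z$ proves (a).

*Part (b).* We may assume $\min\{H,T\}>88$. Let $n=\lfloor(\min\{H,T\}-2)/3\rfloor$. We use one interval labeled $0$ and $3n$ further intervals, divided into groups $l=1,\dots,n$ of three. All profiles vanish in the remaining intervals. The index $j$ ranges over the $3n$ grouped intervals.

Put $p_0=\pi_0^+$, $p_j=(\pi_j^++\pi_j^-)/2$ and $\sigma=\min_j(\pi_j^+-\pi_j^-)/2$. Let $B=100nF/\sigma$ and $s_l=2^lB$. Write $l(j)$ for the group of $j$. Let $f_j$ be the profile with one unit in each of intervals $0$ and $j$.

The community consists of the following members.

- A *generator* exports a common amount $a\in[0,s_n/2]$ in every interval $j$.
- For each $j$, a *load* consumes $\beta_jf_j$, with $\beta_j\in[0,s_n]$.
- An *anchor* consumes $\sum_j\alpha_jf_j$, with $\alpha_j\ge0$ and $\sum_j\alpha_j/s_{l(j)}\le1$.
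- Any remaining members are fixed at zero.

Every member values a profile $z$ at $p\cdot z$. The anchor has the additional concave utility

$$G=\frac F5\ln(1+L),\qquad L=\sum_j\frac{\alpha_j}{8\sqrt{B\,s_{l(j)}}}.$$

Its constraint gives $L\le2^{n/2}/8$, and hence $G\le nF$.

*Optimal welfare is large.* Take $a=s_n/2$. Let the anchor absorb this output in one interval of group $n$, and let the loads absorb it elsewhere. Then $L=2^{n/2}/16$, so

$$W^C\ge\frac F5\ln\frac{2^{n/2}}{16}-F\ge\Big(\frac{\min\{H,T\}}{44}-2\Big)F.$$

*No admissible outcome has positive welfare.* If nobody consumes, welfare is at most zero. Otherwise the community imports in interval $0$ and owes the fee. We show that this is impossible.

Define each member's excess payment as $P(z_i)-p\cdot z_i$. Every member can secure zero alone. The excess is therefore at most $0$ for every member except the anchor, whose excess $E$ is at most $G$. Profit-neutrality gives

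$$G\ge E\ge F+\sigma\sum_j|\alpha_j+\beta_j-a|. \tag{11}$$

In particular, $|\alpha_j+\beta_j-a|\le\eta:=B/100$ for every $j$.

If $a+\eta\le B$, then every $\alpha_j\le B$, so $L\le\frac38\sum_{l\ge1}2^{-l/2}<1$. Thus $G<F$, contradicting (11).

Otherwise, some $l\in\{1,\dots,n\}$ satisfies $s_l/2<a+\eta\le s_l$. Since $\alpha_j\le\min\{s_l,s_{l(j)}\}$,

$$L\le\frac38\,2^{l/2}\sum_{u\in\mathbb Z}2^{-|u|/2}\le\frac{18}8\,2^{l/2}.$$

One of the three intervals $j$ in group $l$ has $\alpha_j\le s_l/3$. For this interval,

$$s_l\ge\beta_j\ge\frac{s_l}2-2\eta-\frac{s_l}3\ge\frac{s_l}7.$$

The anchor can therefore choose the profile $\beta_jf_j$ of load $j$. It would make an excess payment of at most zero and obtain $L'\ge2^{l/2}/56\ge L/126$. Since its actual choice is a best response,

$$E\le\frac F5\ln\frac{1+L}{1+L'}\le\frac F5\ln126<F.$$

This again contradicts (11). ∎

### E. Proof of Corollary 1

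Theorem 3 gives the upper factor $O(\min\{H,\ T+\log(2T)\log H\})$. Together with Theorem 4(a), this proves the claim for fixed $T$.

The tariffs in (b) also satisfy (a), so they have the lower factor $\Omega(\min\{H,T\}+\log H)$. If $T\ge\log H\log\log H$, then $\log(2T)\log H=O(T)$, and the two factors agree up to a constant. Otherwise $\log(2T)=O(\log\log H)$, which bounds their ratio. ∎
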